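\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vep}{\varepsilon}
\newcommand{\hp}{\widehat p}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}

\begin{document}

\title{\bf On Optimal Sample Sizes for Estimating\\ a Finite Population Proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to first order, how much sampling is needed to estimate the proportion of a finite population with prescribed precision and confidence. First, we give a fixed sample size formula for the mixed criterion of absolute and relative errors. Second, we show that the optimal threshold for inverse sampling from $N$ units is asymptotic to $(\vep_r/z+1/\sqrt N)^{-2}$, where $\vep_r$ is the relative margin and $z$ is the normal critical value. Third, we give an explicit sequential rule with guaranteed confidence for every population. Its expected sample size exceeds the normal-approximation size at the unknown true proportion by at most a lower-order term. Finally, we prove matching lower bounds for arbitrary sampling schemes.
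\end{abstract}

\section{Fixed Sample Size Method}

Suppose that $M$ of the $N$ units of a population are marked, and that we wish to estimate $p=M/N$ by drawing units without replacement. Let $S_n$ be the number of marked units in the first $n$ draws, and let $\hp_n=S_n/n$. Given margins of absolute and relative error $\vep_a,\vep_r\in(0,1)$, put
\[
w(x)=\max\{\vep_a,\vep_r x\},\qquad \vep=\max\{\vep_a,\vep_r\}.
\]
For a given $\delta\in(0,1)$, an estimator $\hp$ is required to satisfy
\begin{equation}\label{cov}
\Pr\{|\hp-p|<w(p)\}>1-\delta\qquad\text{for all } M\in\{0,1,\dots,N\}.
\end{equation}
The choice $\vep_a=\vep_r$ gives control of absolute error. The choice $\vep_a=\vep_r/N$ gives control of relative error for all $M\ge1$.

Chen \cite{Chen} studied this problem for fixed-size, inverse and multistage sampling. We take up the three methods in turn. Our main results are Theorems \ref{inv} and \ref{seq}, together with the lower bounds of Section 4. We begin with the simplest question.

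\medskip
{\it Which fixed sample sizes $n$ make $\hp_n$ satisfy \eqref{cov}?}
\medskip

Let $\phi$ and $Q$ be the density and the upper tail function of the standard normal law. Define $z$ by $Q(z)=\delta/2$, and put
\[
\nu(x)=\frac{z^2x(1-x)}{w(x)^2},\qquad
n^*(x)=\frac{\nu(x)}{1+\nu(x)/N},\qquad
\gamma=\frac{z^2}{3}+5 .
\]
Thus $n^*(p)$ is the sample size that normal approximation would suggest if $p$ were known. The maximum of $n^*$ on $[0,1]$ is attained at $p_0=\min\{\vep_a/\vep_r,\,1/2\}$.

\begin{theorem}\label{fix}
The estimator $\hp_n$ satisfies \eqref{cov} whenever
\[
\min\Big\{N,\; n^*(p_0)+\frac{\gamma}{\vep_a}\Big\}\le n\le N .
\]
\end{theorem}

Appendix A contains the proof. The formula of \cite[Theorem 1]{Chen} requires $\vep_a/\vep_r+\vep_a\le1/2$ and does not involve $N$. For small margins it is asymptotic to $2\ln(2/\delta)\,p_0(1-p_0)/\vep_a^2$. With $\vep_a=0.01$, $\vep_r=0.1$ and $\delta=0.05$ it gives $6833$, whereas Theorem \ref{fix} gives $3198$ for $N=10^4$ and at most $4086$ for any $N$. Exponential bounds that take $N$ into account can be found in \cite{Serfling,GW,George,SR}. For given parameter values, the least sample size for $\hp_n$ can be computed as in \cite{ChenExact}.

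\section{Inverse Sampling of a Finite Population}

In inverse sampling, one stops at the $r$-th marked unit, or when the population is exhausted. If $T$ is the number of draws, the estimator is $\hp_T$.

\medskip
{\it How does the threshold $r$ needed for relative precision $\vep_r$ depend on the size of the population?}
\medskip

The answer is governed by the number
\[
\boxed{\,r_N=\Big(\frac{\vep_r}{z}+\frac1{\sqrt N}\Big)^{-2}}
\]

\begin{theorem}\label{inv}
Let $\vep_r,\delta\in(0,1)$. Then $\Pr\{|\hp_T-p|<\vep_rp\}>1-\delta$ for all $M\ge1$, provided that
\[
r\ge\min\Big\{N,\;(1+\vep_r)\Big(r_N+\frac{\gamma}{\vep_r}+1\Big)\Big\}.
\]
\end{theorem}

This is proved in Appendix B, and Corollary \ref{cor} below shows that $r_N$ is optimal to first order.

The threshold of \cite[Theorem 2 and Corollary 1]{Chen}, for the same scheme and estimator, is asymptotic to $2\ln(2/\delta)/\vep_r^2$. A truncated version is studied in \cite{ChenTrunc}. For independent Bernoulli trials, Mendo and Hernando \cite{MH} found the optimal threshold in terms of the gamma distribution, and Huber \cite{Huber1} gave a randomized scheme with an exact gamma pivot. Their thresholds are asymptotic to $z^2/\vep_r^2$. These schemes apply to a finite population, since draws with replacement can be simulated.

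Theorem \ref{inv} divides $z^2/\vep_r^2$ by $(1+z/(\vep_r\sqrt N))^2$, which equals $4$ when $N=z^2/\vep_r^2$. For $\vep_r=0.01$, $\delta=0.05$ and $N=10^5$, the formula of \cite{Chen} gives $74764$, the value of $z^2/\vep_r^2$ is about $38415$, and Theorem \ref{inv} gives $15423$. When $N\vep_r^2\to\infty$, our threshold only matches those of \cite{MH,Huber1} to first order. A first-order gain in that range needs a different stopping rule.

\section{Sequential Estimation with Prescribed Precision}

Each of the preceding methods is calibrated to one least favorable proportion and takes unnecessary samples at the others.

\medskip
{\it Is there an explicit rule that guarantees \eqref{cov} and uses about $n^*(p)$ samples, whatever the value of $p$?}
\medskip

Such a rule is obtained by adding a small correction to $n^*$ and evaluating the result at the current estimate.

\begin{theorem}\label{seq}
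Let $\vep\le0.1$ and $\delta\le0.3$. Put
\[
C=10\ln\frac1\delta+30,\qquad b(x)=n^*(x)+\frac{C}{w(x)},
\]
and let $\tau$ be the first $n\ge1$ such that $n\ge b(\hp_n)$ or $n=N$. Then, for all $N$ and $M$:
\begin{enumerate}
\item[(i)] Both $\Pr\{\hp_\tau\ge p+w(p)\}$ and $\Pr\{\hp_\tau\le p-w(p)\}$ are less than $\delta/2$. In particular, $\hp_\tau$ satisfies \eqref{cov}.
\item[(ii)] $\E(\tau-n^*(p))^+\le3C/w(p)$. In particular,
\[
\boxed{\,\E\tau\le n^*(p)+\frac{3C}{w(p)}}
\]
\item[(iii)] Always $\tau\le n^*(p_0)+C/\vep_a+1$ and $S_\tau\le r_N+C/\vep_r+1$.
\end{enumerate}
\end{theorem}

We prove this in Appendix C. The constant $C$ does not depend on $N$, $p$ or the margins. With $\vep_a=\vep_r$, the interval $(\hp_\tau-\vep,\hp_\tau+\vep)$ solves the fixed-width problem of \cite[Section 3]{Chen} without a tuning parameter. For a mixed example, take $\vep_a=0.001$, $\vep_r=0.01$, $\delta=0.05$ and $N=10^6$. Then \cite[Theorem 1]{Chen} calls for about $666000$ samples, while at $p=1/2$ our rule takes fewer than $73000$ on average.

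Rules of this type go back to Chow and Robbins \cite{CR}, who proved asymptotic coverage. Lai \cite{Lai} discussed their finite population correction. For a normal mean, Simons \cite{Simons} showed that a bounded number of extra observations secures the nominal level, and Theorem \ref{seq} is in the same spirit. For proportions, the exact schemes of \cite{Chen,ChenFrame,Frey,CC} rely on a tuning constant, which is either chosen conservatively or found by a numerical search for each design. One can also stop by means of the confidence sequences of \cite{WR}, at the cost of validity at all times. For relative error in independent trials, Huber's two-stage method \cite{Huber2} divides $\delta$ between its stages. It approaches the factor $1-p$ in $\nu(p)$ as both $\vep_r$ and $\delta$ tend to zero.

Theorem \ref{seq} obtains the factor $1-p$, the constant $z^2$ and the finite population correction together, at fixed $\delta$. We have not optimized $\gamma$ or $C$, and for moderate margins earlier formulas or numerically tuned schemes may use fewer samples.

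\section{Lower Bounds for Arbitrary Sampling Schemes}

In this section a {\it scheme} is any stopping time $\tau\le N$ together with any estimator based on the first $\tau$ draws. Both may use independent randomization. A scheme can be tailored to a single value of $p$, so we compare schemes on small neighborhoods. Subscripts on $\Pr$ and $\E$ indicate the true proportion.

\begin{theorem}\label{low}
Fix $\delta\in(0,1)$. Let $N,\vep_a,\vep_r$ and a real number $p=1-q\in(0,1)$ vary along a sequence such that $Npq\to\infty$ and $w(p)/(pq)\to0$. Let $\cI$ be the set of $p'\in\{0,1/N,\dots,1\}$ with
\[
|p'-p|\le pq\,\big(n^*(p)\,pq\big)^{-1/4}.
\]
Then $n^*(p')/n^*(p)\to1$ uniformly on $\cI$, and every sequence of schemes satisfying \eqref{cov} has the following properties.
\begin{enumerate}
\item[(i)] For every $t\in(0,1)$,
\[
\limsup\ \min_{p'\in\cI}\Pr\nolimits_{p'}\{\tau\le t\,n^*(p)\}\le\frac{\delta}{2Q(z\sqrt t)}<1 .
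\]
\item[(ii)] If $Nw(p)^2\ge pq$, then $\liminf\ \max_{p'\in\cI}\E_{p'}\tau/n^*(p)\ge1$.
\end{enumerate}
In the other direction, for $\delta\le0.3$ and $\vep\le0.1$, the rule of Theorem \ref{seq} has $\E_{p'}(\tau-n^*(p))^+=o(n^*(p))$ uniformly on $\cI$.
\end{theorem}

Some condition is needed in (ii). Indeed, one may give up with probability $\delta/2$ and otherwise examine all units, and this beats $n^*(p)$ in expectation when $n^*(p)/N\to1$.

\begin{corollary}\label{cor}
Fix $\delta\in(0,1)$, and consider all schemes satisfying \eqref{cov}.
\begin{enumerate}
\item[(i)] If $\vep\to0$ and $Np_0\to\infty$, the least possible deterministic bound on $\tau$ is $(1+o(1))n^*(p_0)$.
\item[(ii)] If $\vep_r\to0$, $N\vep_r\ge1$ and $\vep_a=\vep_r/N$, the least possible deterministic bound on $S_\tau$ is $(1+o(1))r_N$.
\end{enumerate}
These values are attained by Theorems \ref{fix} and \ref{inv}, respectively.
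\end{corollary}

The order $\ln(1/\delta)/w(p)$ of the remainder in Theorem \ref{seq}(ii) also cannot be reduced uniformly in $p$. Since $n^*(1)=0$ and $w(1)=\vep$, this follows from the next result.

\begin{theorem}\label{end}
Let $1/N\le\vep\le0.1$ and $\delta<1/4$. Every scheme satisfying \eqref{cov} has
\[
\E_1\tau\ge\min\Big\{\frac N4,\;\frac1{20\vep}\ln\frac1{4\delta}\Big\}.
\]
\end{theorem}

The results of this section are proved in Appendices D and E.

\appendix

\section{Proof of Theorem \ref{fix}}

Every hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{VM}. For any such sum $H$, with mean $\mu$ and variance $s^2$, we use three known facts.
\begin{enumerate}
\item[(F1)] $\Pr\{H\le\lceil\mu\rceil\}\ge1/2$ and $\Pr\{H\ge\lfloor\mu\rfloor\}\ge1/2$ \cite{JS}.
\item[(F2)] $\Pr\{|H-\mu|\ge u\}\le2\exp\big(-u^2/(2s^2+2u/3)\big)$ for $u>0$ (Bernstein's inequality).
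\item[(F3)] If $s>0$, then $\sup_{k\in\mathbb Z}|s\Pr\{H=k\}-\phi((k-\mu)/s)|\le K/s$, where $K$ is an absolute constant (see \cite{Pitman}).
\end{enumerate}
For $1\le n\le N$, define $\sigma_n\ge1$ by
\[
\sigma_n^2=\max\{1,\;np(1-p)(1-n/N)\}.
\]
We first prove a tail bound of Gaussian type. A sharper inequality was proved for the binomial law in \cite{ZS} and conjectured for the hypergeometric law in \cite{Har}. The following elementary bound is enough here.

\begin{lemma}\label{tail}
For $t\ge0$ and either sign,
\[
\Pr\Big\{\pm(S_n-np)\ge\sigma_nt+\frac{t^2}6+\frac52\Big\}<Q(t).
\]
\end{lemma}

\begin{proof}
By exchanging marked and unmarked units, it suffices to treat the plus sign. Write $\mu=np$, $\sigma=\sigma_n$, $V=\sigma^2$ and $P_k=\Pr\{S_n=k\}$. Let $k>\mu$ with $P_k>0$, and put $A=(M-k)(n-k)$. Then
\[
0\le A\le(M-\mu)(n-\mu)\le NV,\qquad k(N-M-n+k)=A+N(k-\mu).
\]
Hence
\begin{equation}\label{ratio}
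\frac{P_{k+1}}{P_k}=\frac{A}{(k+1)(N-M-n+k+1)}\le\frac{A}{A+N(k-\mu)}\le\frac{V}{V+k-\mu}.
\end{equation}

Let $Z$ be standard normal and $W=\sigma|Z|+Z^2/6$. At $x=\sigma t+t^2/6$, the density of $W$ is $g(x)=2\phi(t)/(\sigma+t/3)$. It is decreasing, and
\[
-(\ln g)'(x)=\frac{t}{\sigma+t/3}+\frac1{3V+2x}.
\]
The first term is at most $\ln(1+x/V)$. Indeed, both vanish at $t=0$, and their derivatives in $t$ are ordered because $(\sigma+t/3)^3\ge\sigma(V+x)$. Since $V\ge1$, the second term is at most
\[
\frac1{2(V+x)+1}\le\ln\frac{V+x+1/2}{V+x}.
\]
Thus $-(\ln g)'(x)\le\ln((V+x+1/2)/V)$. The right side is concave in $x$, so integration gives $g(x+1)\ge g(x)V/(V+x+1)$.

Put $G_j=\Pr\{\lfloor W\rfloor=j\}$ for $j\ge0$. As $g$ decreases, the mean of $W$ given $\lfloor W\rfloor=j$ is at most $j+1/2$. By Jensen's inequality,
\[
\frac{G_{j+1}}{G_j}\ge\frac{V}{V+j+3/2}.
\]
Let $k_0=\lceil\mu+3/2\rceil$. Comparison with \eqref{ratio} shows that $P_{k_0+j}/G_j$ is nonincreasing in $j$. So, given $S_n\ge k_0$, the variable $S_n-k_0$ is stochastically smaller than $\lfloor W\rfloor$. Moreover, $k_0<\mu+5/2$, and $\Pr\{S_n\ge k_0\}\le1/2$ by (F1). Therefore
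\[
\Pr\{S_n\ge\mu+x+5/2\}\le\tfrac12\Pr\{\lfloor W\rfloor>x\}<\tfrac12\Pr\{W>x\}=Q(t).\qedhere
\]
\end{proof}

\begin{lemma}\label{margin}
If $a\ge z$ and $n^*(p)+2a/w(p)\le n\le N$, then $nw(p)\ge z\sigma_n+a$. Consequently, for either sign,
\begin{equation}\label{one}
\Pr\{\pm(\hp_n-p)\ge w(p)\}<\frac\delta2\qquad\text{if}\quad n^*(p)+\frac{\gamma}{w(p)}\le n\le N .
\end{equation}
\end{lemma}

\begin{proof}
We omit the argument $p$. Since $\nu(1-n^*/N)=n^*$ and $n\ge n^*$,
\[
z\sqrt{np(1-p)(1-n/N)}=w\sqrt{n\nu(1-n/N)}\le w\sqrt{nn^*}\le\frac{w(n+n^*)}2\le nw-a .
\]
Also $z\le a\le nw-a$. This proves the first claim. For \eqref{one}, take $a=\gamma/2=z^2/6+5/2\ge z$ and apply Lemma \ref{tail} with $t=z$.
\end{proof}

Theorem \ref{fix} is trivial for $n=N$. Otherwise it follows from \eqref{one}, because $n^*(p)\le n^*(p_0)$ and $w(p)\ge\vep_a$.

\section{Proof of Theorem \ref{inv}}

\begin{lemma}\label{root}
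For all $x\in[0,1]$, we have $x\,n^*(x)\le r_N$. Equality holds at $x=\sqrt{r_N/N}$ if $w(x)=\vep_rx$ there.
\end{lemma}

\begin{proof}
The endpoints are trivial. For $0<x<1$, the Cauchy--Schwarz inequality gives
\[
\frac1{x\,n^*(x)}\ge\frac{(\vep_r/z)^2}{1-x}+\frac{1/N}{x}\ge\Big(\frac{\vep_r}z+\frac1{\sqrt N}\Big)^2 .
\]
At $x=\sqrt{r_N/N}$ we have $1-x=\vep_r\sqrt{r_N}/z$, and the second inequality is an equality.
\end{proof}

We turn to the theorem. If $r\ge N$ or $M<r$, all units are examined and there is no error. Otherwise $\hp_T=r/T$. Take $\vep_a=\vep_r/N$, so that $w(p)=\vep_rp$. By Lemma \ref{root}, the bound \eqref{one} applies to every $n\le N$ with $np\ge r_N+\gamma/\vep_r$.

Let $m=\lfloor r/((1+\vep_r)p)\rfloor$. Then $m\le N$ because $r\le M$, and
\[
mp\ge\frac r{1+\vep_r}-1\ge r_N+\frac\gamma{\vep_r}.
\]
If $r/T\ge(1+\vep_r)p$, then $T\le m$, and so $S_m\ge r\ge(1+\vep_r)mp$. This has probability less than $\delta/2$.

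Let $m'=\lceil r/((1-\vep_r)p)\rceil\ge m$. If $r/T\le(1-\vep_r)p$, then $m'\le T\le N$, and so $S_{m'}\le r\le(1-\vep_r)m'p$. This also has probability less than $\delta/2$, and Theorem \ref{inv} follows.

\section{Proof of Theorem \ref{seq}}

We compare each error event with a deviation at one deterministic time $m$. The boundary varies so slowly that the whole effect of optional stopping is covered by adding a constant and an independent exponential variable to that deviation.

Throughout, $L=\ln(1/\delta)$ and $\theta=2/5$. The hypotheses and the bound $2Q(z)\le e^{-z^2/2}$ give
\[
L\ge1.2,\qquad C\ge42,\qquad 1\le z^2\le2L\le C/5 .
\]
On $[0,1]$, the function $w$ is nondecreasing and $\vep$-Lipschitz, $w(x)/x$ is nonincreasing, and $\vep x\le w(x)\le\vep\le0.1$.

\begin{lemma}\label{slow}
For all $x,y\in[0,1]$,
\begin{gather}
y(1-y)\Big(1-\frac{b(x)}{b(y)}\Big)\le|x-y|,\label{s1}\\
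|n^*(x)-n^*(y)|\le\frac{z^2|x-y|}{w(x)w(y)},\qquad
|b(x)-b(y)|\le\frac{0.3\,C\,|x-y|}{w(x)w(y)}.\label{s2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\rho=w(y)/w(x)$. For \eqref{s1} we may assume $0<y<1$. The inequality
\[
y(1-y)\big(F(y)-F(x)\big)\le|x-y|\,F(y)
\]
is linear in $F$, so it suffices to check it for $F=1/w$ and $F=n^*$. If $\nu(x)\le\nu(y)$, then $n^*(x)/n^*(y)\ge\nu(x)/\nu(y)$, and otherwise $n^*(x)\ge n^*(y)$. Hence we may replace $n^*$ by $\nu$. The two claims now read
\[
y(1-y)(1-\rho)\le|x-y|,\qquad y(1-y)-\rho^2x(1-x)\le|x-y| .
\]
If $x\le y$, they follow from $\rho\ge1$. If $x>y$, then $\rho\ge y/x$, and both left sides are at most $y(x-y)/x$.

For \eqref{s2}, let $x<y$, so that $\rho\ge1$ and $\rho x\le y$. The quantity
\[
z^{-2}w(x)w(y)\big(\nu(x)-\nu(y)\big)=\rho x(1-x)-y(1-y)/\rho
\]
is at least $x(1-x)-y(1-y)\ge x-y$, and at most $y(1-x)-x(1-y)=y-x$. Since $n^*$ is a $1$-Lipschitz function of $\nu$, the first bound follows. The second follows from the first, because $w$ is $\vep$-Lipschitz and $z^2+\vep C\le0.3\,C$.
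\end{proof}

The next lemma uses the standard comparison of monotone events under fixed and binomial totals.

\begin{lemma}\label{line}
Arrange $\ell$ units, of which $K$ are marked, in uniformly random order. Let $R_k$ be the number of marked units among the first $k$. Fix a sign and $y\in[0,1]$, and put $d=\lceil(\pm(K-\ell y))^+\rceil$. Then, for every real $a$,
\[
\Pr\big\{\pm(R_k-ky)\ge d+a+ky(1-y)/4\ \text{ for some } 0\le k\le\ell\big\}\le2e^{-\theta a}.
\]
\end{lemma}

\begin{proof}
By symmetry, take the plus sign. Removing the marks from $d$ fixed marked units lowers each $R_k$ by at most $d$. We may therefore assume $K\le\lfloor\ell y\rfloor$ and $d=0$.

Adding marks preserves the event, so its probability is nondecreasing in $K$. In $\ell$ independent Bernoulli$(y)$ trials, the arrangement given the total is uniform, and by (F1) the total is at least $K$ with probability at least $1/2$. Our probability is thus at most twice the corresponding one for independent trials.

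For a Bernoulli$(y)$ variable $X$,
\[
\ln\E e^{\theta(X-y)}\le y(1-y)(e^\theta-1-\theta)\le\theta y(1-y)/4 .
\]
So for independent trials $\exp\{\theta(R_k-ky-ky(1-y)/4)\}$ is a nonnegative supermartingale starting at $1$. It reaches $e^{\theta a}$ with probability at most $e^{-\theta a}$.
\end{proof}

Now fix $p$ and a sign, and write $w=w(p)$. Put
\[
x_0=p\pm w,\qquad \cE=\{\pm(\hp_\tau-p)\ge w\}.
\]
The event $\cE$ is empty unless $x_0\in[0,1]$, which we assume. Then $0.9w\le w(x_0)\le1.1w$. Define
\[
m=\min\{N,\lfloor b(x_0)\rfloor\},\qquad \Delta=\pm(S_m-mp).
\]

\begin{lemma}\label{key}
If $m<N$, then $\Pr\{\cE\mid S_m\}\le\exp\{-\theta(mw-\Delta^+-6)\}$. If $m=N$, then $\Pr\{\cE\}\le4\exp(-\theta C/2.2)$.
\end{lemma}

\begin{proof}
Put $\omega=x_0(1-x_0)$ and
\[
U_n=\pm(S_n-nx_0),\qquad J=-U_m=mw-\Delta,\qquad J'=\min\{J,mw\}=mw-\Delta^+ .
\]
Thus $\cE=\{U_\tau\ge0\}$. Condition on $S_m$. Both the first $m$ units and the remaining $N-m$ units are then in uniformly random order. We may assume $J>0$: the first bound is trivial otherwise, and $J=Nw$ when $m=N$. Hence $\tau\ne m$ on $\cE$.

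\medskip
{\it Case (i): an error with $\tau=n<m$.} Write $x=\hp_n$ and $\lambda=n/m$. Then $U_n=n|x-x_0|$ and
\[
C/w(x)\le b(x)\le n<m\le b(x_0).
\]
By \eqref{s1} and \eqref{s2},
\begin{equation}\label{early}
U_n\ge n\omega(1-\lambda),\qquad m-n\le\frac{0.3\,C\,|x-x_0|}{w(x)w(x_0)}\le\frac{U_n}{3w}.
\end{equation}
The second inequality gives $U_n\ge3(1-\lambda)J'$. Let $y=\hp_m$, and put
\[
D=\pm(S_n-ny)=U_n+\lambda J,\qquad v=y(1-y)\,n(1-\lambda).
\]
Since $y(1-y)\le\omega+J/m$, the first inequality of \eqref{early} gives
\begin{equation}\label{vD}
v\le U_n+\lambda(1-\lambda)J\le D .
\end{equation}
It follows that
\[
2D-v\ge U_n+\lambda(1+\lambda)J\ge\big(3(1-\lambda)+\lambda+\lambda^2\big)J'=\big(2+(1-\lambda)^2\big)J'\ge2J'.
\]
Thus $D\ge a+v/2$ with $a=J'$.

When $m=N$, we obtain this inequality with $a=C/2.2$ as well. In that case $y=p$ and $w(x)\le w+\vep|x-p|\le1.1|x-p|$. Hence $D=n|x-p|\ge C/1.1$, and we average this with \eqref{vD}.

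As $n(1-\lambda)\ge\frac12\min\{n,m-n\}$, we have shown that
\[
D\ge a+\tfrac14\,y(1-y)\min\{n,m-n\}.
\]
For $n\le m/2$, apply Lemma \ref{line} to the first $m$ units, with $d=0$. For $n>m/2$, apply it to the same units in reverse order, with the opposite sign and $k=m-n$. The conditional probability of Case (i) is therefore at most $4e^{-\theta a}$. This proves the lemma for $m=N$.

\medskip
{\it Case (ii): an error with $\tau>m$.} Write $n=\tau-1$, $k=n-m\ge0$ and $x=\hp_n$. Then $U_n\ge-1$ and $n<b(x)$, so that $b(x_0)/b(x)\le(m+1)/n$. By \eqref{s1}, $(k-1)x(1-x)\le|U_n|$. Hence
\[
k\omega\le kx(1-x)+k|x-x_0|\le2|U_n|+\tfrac14 .
\]
Since $U_n\ge-1$, this implies $U_n\ge k\omega/4-2$.

Apply Lemma \ref{line} to the last $N-m$ units, with $x_0$ in place of $y$. As $U_N=-Nw$, we have $d=\lceil(J-Nw)^+\rceil$, and so $J-d\ge J'-1$. Therefore
\[
U_n-U_m\ge J-2+k\omega/4\ge d+(J'-3)+k\omega/4 ,
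\]
and the conditional probability of Case (ii) is at most $2e^{-\theta(J'-3)}$.

\medskip
Adding the two cases and using $4+2e^{3\theta}<e^{6\theta}$ completes the proof.
\end{proof}

We can now prove the three parts of the theorem.

\medskip
{\it Part (i).} If $m=N$, Lemma \ref{key} gives $\Pr\{\cE\}\le4e^{-L-5}<\delta/2$. Suppose $m<N$, and write $\sigma=\sigma_m$. By \eqref{s2},
\[
m\ge n^*(p)+\frac{C-z^2}{w(x_0)}-1\ge n^*(p)+\frac1w\Big(\frac{8L+30}{1.1}-0.1\Big)\ge n^*(p)+\frac{7L+27}{w}.
\]
So Lemma \ref{margin} gives $mw\ge z\sigma+3.5L+13.5$.

Let $Z$ be standard normal and $Y$ exponential with rate $\theta$, independent of each other and of the sample. Lemma \ref{key} yields $\Pr\{\cE\}\le\Pr\{\Delta^++6+Y\ge mw\}$. By Lemma \ref{tail}, $\Delta^+$ is stochastically smaller than $\sigma Z^++(Z^+)^2/6+5/2$. Hence $\Pr\{\cE\}\le\Pr\{\mathcal F\}$, where
\[
\mathcal F=\big\{\sigma(Z^+-z)+(Z^+)^2/6+Y\ge3.5L+5\big\}.
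\]
We compare $\mathcal F$ with the event $\{Z>z\}$, whose probability is $\delta/2$.

If $Z\le z$, then $(Z^+)^2/6\le L/3$, and $\mathcal F$ requires $Y\ge3L+5+\sigma(z-Z^+)$. Separating $Z\le0$ from $0<Z\le z$, we get
\[
\Pr\{\mathcal F,\ Z\le z\}\le e^{-L-2}\Big(\frac{e^{-\theta\sigma z}}2+\frac{\phi(0)}{\theta\sigma}\Big)
\le\frac{\delta e^{-2}}{\theta\sigma}\Big(\frac1{2e}+\phi(0)\Big)<\frac{\delta}{5\sigma}.
\]
If $z<Z\le z+1/\sigma$ and $Y\le6$, then $Z\le2z$, and $\mathcal F$ fails because $1+4L/3+6<3.5L+5$. Using $Q(z+u)\le e^{-zu}Q(z)$ for $u\ge0$, we get
\[
\Pr\{\mathcal F^c,\ Z>z\}\ge(1-e^{-6\theta})(1-e^{-1/\sigma})\frac\delta2\ge0.9\cdot\frac{0.63}{\sigma}\cdot\frac\delta2>\frac{\delta}{4\sigma}.
\]
The last two displays show that $\Pr\{\mathcal F\}<\delta/2$.

\medskip
{\it Part (ii).} Let $n$ be an integer with $b(p)<n<N$. Put $j=n-b(p)$ and $h=w/(2\vep)\ge p/2$. If $\tau>n$, then $j<b(\hp_n)-b(p)$. If moreover $|\hp_n-p|<h$, then $w(\hp_n)\ge w/2$, and \eqref{s2} gives $|\hp_n-p|\ge jw^2/(0.6\,C)$. Since $n\ge n^*(p)$,
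\[
\operatorname{Var}\hp_n=p(1-p)\Big(\frac1n-\frac1N\Big)\frac{N}{N-1}\le\frac{2w^2}{z^2}\le2w^2 .
\]
Also $\operatorname{Var}S_n\le np\le2nh$. By Chebyshev's inequality and (F2),
\[
\Pr\{\tau>n\}\le\min\{1,(j_0/j)^2\}+2e^{-3nh/14},\qquad j_0=0.85\,C/w .
\]
Now $(\tau-b(p))^+$ is at most one more than the number of integers $n$ with $b(p)<n<\tau$. Summing over $n$, we obtain
\[
\E(\tau-b(p))^+\le2+2j_0+\frac{28}{3h}\le\frac{1.7\,C+2.1}{w}\le\frac{2C}{w}.
\]
Since $b(p)=n^*(p)+C/w$, this proves (ii).

\medskip
{\it Part (iii).} The bounds are trivial if $\tau=1$. Otherwise let $x=\hp_{\tau-1}$. Then $\tau-1<b(x)\le n^*(p_0)+C/\vep_a$. By Lemma \ref{root}, $S_\tau-1\le x\,b(x)\le r_N+C/\vep_r$. This finishes the proof of Theorem \ref{seq}.

\section{Proofs of Theorem \ref{low} and Corollary \ref{cor}}

We use a Bayes argument of the kind applied by Wolfowitz \cite{Wolf} to a normal mean. Write $n^*=n^*(p)$ and $w=w(p)$. The hypotheses give
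\[
\frac1{n^*pq}=\frac{w^2}{z^2p^2q^2}+\frac1{Npq}\to0 .
\]
So the radius of $\cI$ is $o(pq)$, and its ratio to $\sqrt{pq/n^*}$ tends to infinity. In particular, $p'/p$, $(1-p')/q$, $w(p')/w$ and $n^*(p')/n^*$ all tend to $1$ uniformly on $\cI$.

Passing to a subsequence, assume that $n^*/N\to f\in[0,1]$. For $t\ge0$ with $tf<1$, put
\[
\zeta(t)=z\sqrt{\frac{t(1-f)}{1-tf}},\qquad \psi(t)=2Q(\zeta(t)).
\]
Let $\mathbb P$ be the law under which the true proportion $p'$ is drawn uniformly from $\cI$.

\begin{lemma}\label{bayes}
Fix $t>0$ with $tf<1$, and let $n=\lfloor tn^*\rfloor$. Let $A\subseteq\{\tau\le n\}$ be determined by the first $n$ draws and the randomization. Then
\[
\mathbb P\big(A\cap\{|\hp-p'|\ge w(p')\}\big)\ge\psi(t)\,\mathbb P(A)-o(1).
\]
\end{lemma}

\begin{proof}
Put $s^2=pq(1-tf)/(tn^*)$. Then $\operatorname{Var}_{p'}\hp_n\sim s^2$ uniformly on $\cI$. Also $w/s\to\zeta(t)$ and $Ns\ge ns\to\infty$. By (F3), uniformly in $k$ and $p'\in\cI$,
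\begin{equation}\label{llt}
\Pr\nolimits_{p'}\{S_n=k\}=\frac1{ns}\Big[\phi\Big(\frac{k/n-p'}{s}\Big)+o(1)\Big].
\end{equation}
Given the first $n$ draws and the randomization, the posterior weights of $p'$ are proportional to \eqref{llt} with $k=S_n$.

On $A$ the estimate is already determined. The values $p'\in\cI$ for which it is accurate lie in an interval of length $(2+o(1))w$. This interval contains $O(Ns)$ points of $\cI$. By a Riemann sum, their total weight is at most $(N/n)(1-\psi(t)+o(1))$.

Fix $K>0$. By Chebyshev's inequality, with $\mathbb P$-probability tending to one, the interval $[\hp_n-Ks,\hp_n+Ks]$ lies between the endpoints of $\cI$. On that event the total weight of $\cI$ is at least $(N/n)(1-2Q(K)-o(1))$. The posterior probability of an accurate estimate is then at most $(1-\psi(t))/(1-2Q(K))+o(1)$. Integrate over $A$ and let $K\to\infty$.
\end{proof}

For part (i) of the theorem, take $A=\{\tau\le tn^*\}$. The lemma and \eqref{cov} give $\psi(t)\mathbb P(A)\le\delta+o(1)$. Since $\zeta(t)\le z\sqrt t$ for $t<1$, the claim follows.

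For part (ii), the extra hypothesis gives $f\le z^2(1-f)$, and in particular $f<1$. Extend $\psi$ by zero where $tf\ge1$. Then $\psi$ is continuous and nonincreasing, tends to zero at infinity, is strictly decreasing near $1$, and has $\psi(1)=\delta$. It is also convex. To see this, put $c=z^2(1-f)\ge f$. Then $t=\zeta^2/(c+f\zeta^2)$, so
\[
-\psi'(t)=\frac{\phi(\zeta)(c+f\zeta^2)^2}{c\,\zeta}.
\]
The logarithmic derivative of the right side with respect to $\zeta$ is
\[
-\zeta-\frac1\zeta+\frac{4f\zeta}{c+f\zeta^2}\le-\frac{1+\zeta^2}{\zeta}+\frac{4\zeta}{1+\zeta^2}\le0 .
\]

Given $\eta>0$, choose $0=t_0<t_1<\dots<t_k$ with $t_kf<1$, $\psi(t_k)\le\eta$ and $\psi(t_{i-1})-\psi(t_i)\le\eta$ for all $i$. Apply Lemma \ref{bayes} with $t=t_i$ to the disjoint events $\{t_{i-1}<\tau/n^*\le t_i\}$, including $\tau=0$ in the first. Summation and Jensen's inequality give
\[
\delta+\eta+o(1)\ge\E_{\mathbb P}\,\psi(\tau/n^*)\ge\psi(\E_{\mathbb P}\tau/n^*).
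\]
As $\eta$ is arbitrary, $\liminf\E_{\mathbb P}\tau/n^*\ge1$. This proves (ii).

For the last assertion, note that
\[
\frac1{wn^*}=\frac{w}{z^2pq}+\frac1{Nw},\qquad \frac{N-n^*}{n^*}=Nw\cdot\frac{w}{z^2pq}.
\]
The first quantity tends to zero along subsequences where $Nw\to\infty$. The second does so along subsequences where $Nw$ is bounded. Hence, for any constant $K>0$,
\begin{equation}\label{small}
\min\{N-n^*,\,K/w\}=o(n^*).
\end{equation}
The assertion follows from \eqref{small}, Theorem \ref{seq}(ii) and $\tau\le N$. This proves Theorem \ref{low}.

\medskip
For Corollary \ref{cor}(i), take $p=p_0$, for which $w/(pq)\le4\vep\to0$. Theorem \ref{low}(i) gives the lower bound. Theorem \ref{fix} and \eqref{small} give the upper bound.

For Corollary \ref{cor}(ii), note that $r_N\to\infty$ and
\[
\frac1{\vep_rr_N}=\Big(\frac{\sqrt{\vep_r}}z+\frac1{\sqrt{N\vep_r}}\Big)^2,\qquad
\frac N{r_N}=\Big(1+\frac{\vep_r\sqrt N}z\Big)^2 .
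\]
The first quantity is bounded, and it tends to zero if $N\vep_r\to\infty$. The second tends to one if $N\vep_r$ is bounded. So the threshold of Theorem \ref{inv} is $(1+o(1))r_N$. That scheme makes no error when $M=0$, so it satisfies \eqref{cov}.

For the lower bound, take $p=\sqrt{r_N/N}$. Then
\[
Npq=\vep_rr_N\sqrt N/z\to\infty,\qquad w/(pq)=z/\sqrt{r_N}\to0,
\]
and $pn^*=r_N$ by Lemma \ref{root}. Suppose that, along a subsequence, $S_\tau\le t'r_N$ always, with $t'<1$ fixed. Choose $t\in(t',1)$ and let $n=\lfloor tn^*\rfloor$. Uniformly on $\cI$, the mean of $S_n$ is $(t+o(1))r_N$, and its variance is at most its mean. So $S_n>t'r_N$, and hence $\tau<n$, with probability tending to one uniformly on $\cI$. This contradicts Theorem \ref{low}(i).

\section{Proof of Theorem \ref{end}}

Assume $\E_1\tau<N/4$, and let $n=\lfloor2\E_1\tau\rfloor\le N/2$. By Markov's inequality and \eqref{cov}, the event
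\[
A=\{\tau\le n,\ \hp>1-\vep\}
\]
has probability at least $1/2-\delta\ge1/4$ when $p=1$.

Let $d=\lceil2\vep N\rceil\le3\vep N$ and $p'=1-d/N$. Under $p'$, the estimate is inaccurate on $A$, and the first $n$ draws are all marked with probability
\[
\prod_{i=0}^{n-1}\Big(1-\frac d{N-i}\Big)\ge(1-6\vep)^n\ge e^{-10\vep n}.
\]
Given that they are all marked, the scheme behaves up to time $n$ as it does for $p=1$. Hence $\delta\ge\Pr_{p'}\{A\}\ge e^{-10\vep n}/4$. It follows that $2\E_1\tau\ge n\ge\ln(1/(4\delta))/(10\vep)$, as required.

\begin{thebibliography}{99}

\bibitem{ChenExact} X. Chen, Exact computation of minimum sample size for estimating proportion of finite population, arXiv:0707.2115, 2007.

\bibitem{Chen} X. Chen, On estimation of finite population proportion, arXiv:0804.3779, 2008.

\bibitem{ChenFrame} X. Chen, A new framework of multistage estimation, arXiv:0809.1241, 2008.

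\bibitem{ChenTrunc} X. Chen, A theory of truncated inverse sampling, arXiv:0810.5551, 2008.

\bibitem{CC} Z. Chen and X. Chen, Exact methods for multistage estimation of a binomial proportion, arXiv:1302.3447, 2013.

\bibitem{CR} Y. S. Chow and H. Robbins, On the asymptotic theory of fixed-width sequential confidence intervals for the mean, {\it Ann. Math. Statist.} 36 (1965), 457--462.

\bibitem{Frey} J. Frey, Fixed-width sequential confidence intervals for a proportion, {\it Amer. Statist.} 64 (2010), 242--249.

\bibitem{George} A.-M. George, Hypergeometric distribution revisited: tail inequalities, confidence bounds and sample sizes, arXiv:2405.06722, 2024.

\bibitem{GW} E. Greene and J. A. Wellner, Exponential bounds for the hypergeometric distribution, {\it Bernoulli} 23 (2017), 1911--1950.

\bibitem{Har} P. Harremo\"es, Mutual information of contingency tables and related inequalities, arXiv:1402.0092, 2014.

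\bibitem{Huber1} M. Huber, A Bernoulli mean estimate with known relative error distribution, {\it Random Structures Algorithms} 50 (2017), 173--182.

\bibitem{Huber2} M. Huber, Tight relative estimation in the mean of Bernoulli random variables, arXiv:2210.12861, 2022.

\bibitem{JS} K. Jogdeo and S. M. Samuels, Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation, {\it Ann. Math. Statist.} 39 (1968), 1191--1195.

\bibitem{Lai} T. L. Lai, Sequential tests for hypergeometric distributions and finite populations, {\it Ann. Statist.} 7 (1979), 46--59.

\bibitem{MH} L. Mendo and J. M. Hernando, Estimation of a probability with optimum guaranteed confidence in inverse binomial sampling, {\it Bernoulli} 16 (2010), 493--513.

\bibitem{Pitman} J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros, {\it J. Combin. Theory Ser. A} 77 (1997), 279--303.

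\bibitem{Serfling} R. J. Serfling, Probability inequalities for the sum in sampling without replacement, {\it Ann. Statist.} 2 (1974), 39--48.

\bibitem{SR} S. Shekhar and A. Ramdas, Tighter confidence intervals under without replacement sampling via empirical rate functions, arXiv:2603.14423, 2026.

\bibitem{Simons} G. Simons, On the cost of not knowing the variance when making a fixed-width confidence interval for the mean, {\it Ann. Math. Statist.} 39 (1968), 1946--1952.

\bibitem{VM} V. A. Vatutin and V. G. Mikhailov, Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles, {\it Theory Probab. Appl.} 27 (1982), 734--743.

\bibitem{WR} I. Waudby-Smith and A. Ramdas, Confidence sequences for sampling without replacement, {\it Advances in Neural Information Processing Systems} 33, 2020.

\bibitem{Wolf} J. Wolfowitz, Minimax estimates of the mean of a normal distribution with known variance, {\it Ann. Math. Statist.} 21 (1950), 218--230.

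\bibitem{ZS} A. M. Zubkov and A. A. Serov, A complete proof of universal inequalities for the distribution function of the binomial law, {\it Theory Probab. Appl.} 57 (2013), 539--544.

\end{thebibliography}

\end{document}
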